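\documentclass[a4paper,UKenglish,cleveref,autoref]{lipics-v2021}
\hideLIPIcs
\nolinenumbers

\newcommand{\N}{\mathbb N}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Exp}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\mpay}{\mathrm{mp}}

\title{Positionality and speed of convergence in stochastic mean-payoff games on infinite graphs}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\titlerunning{Positionality and speed of convergence}
\authorrunning{Claude}
\Copyright{Claude}
\ccsdesc[100]{Theory of computation}
\keywords{mean-payoff, stochastic games, positionality, infinite graphs}

\begin{document}

\maketitle

\begin{abstract}
Consider a turn-based stochastic game with bounded weights on an arbitrary graph, and let $S_n$ be the sum of the first $n$ weights.
Suppose that Eve has a strategy for which, against each opposing strategy, $\Prob(S_n \geq -\eps n) \leq n^{-\omega(\log\log n)}$ for some $\eps>0$.
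We prove that she then has a positional strategy ensuring $\limsup_n S_n/n<0$ almost surely.
The order $\log\log n$ is optimal: for some $c>0$, there is a game where she can achieve $n^{-c\log\log n}$ but every finite-memory strategy loses almost surely.
We also determine how much of a bound $e^{-f(n)}$, uniform over the opposing strategies, survives the loss of memory.
For regular $f$ between superlogarithmic and linear, and up to constant factors, the exponent $f(n)$ becomes $nf'(n)$.
\end{abstract}

\subparagraph*{Context}
Over finite graphs, mean-payoff games are positional, both without random vertices~\cite{EM79} and with them~\cite{LL69}.
Ohlmann~\cite{Ohl23b} (see also~\cite{OS24}) showed that without random vertices finiteness can be dropped, provided that Eve's goal is to make the limit superior of the averages strictly negative.
With random vertices, the known results on general infinite graphs point the other way.
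Ross~\cite{Ross71} gave a countable Markov decision process in which no stationary strategy, even randomized, is near-optimal for the average cost.
Mayr and Munday~\cite{MM23} showed that for non-strict thresholds, finite memory together with a step counter is insufficient.
Positive results on average cost usually impose recurrence or Lyapunov conditions on the model~\cite{ABFGM93}.

\subparagraph*{Result}
We show that, for bounded weights, what matters is how fast the average becomes negative.
If some strategy does this fast enough, whatever its memory, then a positional strategy wins almost surely (Theorem~\ref{thm:as}).
Nothing is assumed on the size, degree or recurrence of the graph.
We also compute the speed that a positional strategy retains (Theorem~\ref{thm:speed}); in particular, exponential and stretched exponential guarantees are positional.
Both results are tight up to constants in the exponent, even if finite memory is allowed (Theorem~\ref{thm:lower}).

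The positive results follow the plan of~\cite{Ohl23b}, which rests on the well-founded monotone graphs of~\cite{Ohl23a}.
Passing between moment bounds and drift inequalities is a classical idea for Markov chains~\cite{TT94,DFMS04}.
The new ingredient is a family of drift inequalities, one for each scale, which all concern the same potential and therefore survive when histories are merged.
The lower bound borrows from~\cite{MM23} the idea of making Eve respond to a random event that the graph has forgotten.
The proofs use only textbook probability~\cite{Wil91}.

\subparagraph*{Stochastic mean-payoff}
A \emph{game} is a directed graph of any cardinality, without sinks, whose edges carry real weights in $[-1,1]$.
Each vertex belongs to Eve, Adam or Nature.
A vertex of Nature has countably many outgoing edges, with positive probabilities summing to $1$.
A \emph{strategy} maps each finite path ending in a vertex of the player to a countably supported distribution on the outgoing edges.
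It is \emph{pure} if it does not randomize, and \emph{positional} if moreover it depends only on the last vertex.
A \emph{finite-memory} strategy keeps a state from a finite set.
It chooses its move from the state, the vertex and the step number, and updates its state from the state, the edge taken and the step number.
Both choices may be randomized.

A start vertex and two strategies give positive probability to countably many finite paths, and so define a probability measure $\Prob$ on infinite paths.
For a path with weights $w_0w_1\dots$ we put
\[
    S_n=\sum_{i<n}w_i \qquad\text{and}\qquad \mpay=\limsup_n S_n/n .
\]
A strategy of Eve \emph{wins almost surely} if $\Prob(\mpay<0)=1$ against all strategies of Adam.

\begin{theorem}\label{thm:as}
In a game, let $V_0$ be the set of vertices from which Eve has a strategy with the following property.
For every pure strategy of Adam there is $\eps>0$ such that, for every $C$,
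\[
    \Prob(S_n\geq-\eps n)\leq n^{-C\log\log n} \quad\text{for all large enough } n.
\]
Then a single positional strategy wins almost surely from all vertices of $V_0$.
\end{theorem}

Both $\eps$ and ``large enough'' may depend on Adam's strategy.
If Nature has no vertex, any pure winning strategy makes these probabilities eventually $0$.
So Theorem~\ref{thm:as} contains the theorem of~\cite{Ohl23b} for bounded weights.
With Nature, boundedness is necessary (Remark~\ref{rem:unbounded}).

The second result concerns guarantees that are uniform over Adam's strategies.
A strategy of Eve has \emph{speed} $h$ from a vertex if there are $\eps>0$ and $n_0$ such that
\[
    \Prob(S_n\geq-\eps n)\leq e^{-\eps h(n)} \quad\text{for all $n\geq n_0$ and all strategies of Adam.}
\]
A \emph{rate} is a continuous, non-decreasing and unbounded function $g:[1,\infty)\to(0,\infty)$ such that $g(x)/x$ is non-increasing.
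We put
\[
    f_g(x)=\int_1^x \frac{g(u)}{u}\,du, \qquad\text{so that}\qquad g(x)=xf_g'(x).
\]

\begin{theorem}\label{thm:speed}
Let $g$ be a rate.
If Eve has a strategy of speed $f_g$ from a vertex $v$, then she has a positional strategy of speed $g$ from $v$.
\end{theorem}

Call a game \emph{elementary} if it is countable, has a given start vertex, has out-degree at most $2$ and weights in $\{-1,0,1\}$, Adam has no vertex, and Nature only tosses fair coins.

\begin{theorem}\label{thm:lower}
\begin{enumerate}
\item There are $c,\eps>0$ and an elementary game in which some strategy ensures $\Prob(S_n\geq-\eps n)\leq n^{-c\log\log n}$ for all large $n$, while every finite-memory strategy has $\Prob(\mpay<0)=0$.
\item For every rate $g$ there is an elementary game in which some strategy has speed $f_g$, while no finite-memory strategy has a speed $h$ with $h/g\to\infty$.
If $f_g\neq O(g)$, no finite-memory strategy has speed $f_g$ in this game.
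\end{enumerate}
\end{theorem}

Theorems~\ref{thm:speed} and~\ref{thm:lower} give a dichotomy.

\begin{corollary}
Let $g$ be a rate.
If $f_g=O(g)$, then whenever speed $f_g$ can be achieved from a vertex, it can be achieved positionally.
Otherwise, there is an elementary game where it can be achieved, but not with finite memory.
\end{corollary}

For instance, speed $n^a$ is positional for $0<a\leq1$.
For $k>0$, speed $\log^{k+1}n$ yields positional speed $\log^k n$, and in general no more.

\subparagraph*{A well-founded monotone graph}
Fix $\eps\in(0,1]$ and a rate $g\geq2$, and put $\theta_N=g(N)/(6N)$.
We define a probabilistic graph $U=U(\eps,g)$ over the well-ordered set
\[
    V(U)=\{-\infty\}\cup\tfrac\eps2\,\N .
\]
An edge leads from a vertex $y\geq0$ to a random pair $(w,y')$ with values in $[-1,1]\times V(U)$.
The edges are given by
\[
    y\to(w,y') \quad\iff\quad
    \Exp\Big[e^{\theta_N(w+\eps/2+\min(y',N))}\Big]\leq e^{\theta_Ny}
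    \ \text{ for all real } N\geq y+1,
\]
with $e^{-\infty}=0$.
This relation is monotone: it is preserved by increasing $y$ and by decreasing $y'$.
It is also preserved by mixing the laws of several pairs.
The vertex $-\infty$ will stand for leaving to a part of the game that has already been dealt with.

\begin{lemma}\label{lem:sound}
Let $y_0\geq0$ be a vertex of $U$ and let $(w_i,y_{i+1})_{i\geq0}$ be a random process such that, conditionally on the past, $y_i\to(w_i,y_{i+1})$ whenever $y_0,\dots,y_i\geq0$.
For every integer $n\geq\max(1,8y_0/\eps)$,
\[
    \Prob\big(y_0,\dots,y_{2n}\geq0 \text{ and } S_i\geq-\eps i/4 \text{ for some } i\in[n,2n]\big)\leq e^{-\eps g(n)/192}.
\]
\end{lemma}

\begin{proof}
Let $N=4n$ and $Z_i=S_i+\eps i/2+\min(y_i,N)$.
Let $t$ be the first time at which $y_t\notin[0,N-1]$.
By definition of $U$, the process $e^{\theta_NZ_i}$ stopped at $t$ is a non-negative supermartingale, and it starts at $e^{\theta_Ny_0}$.

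Suppose that the event of the statement occurs.
If $t\leq2n$, then $y_t>N-1$, so $Z_t\geq-2n+4n-1\geq\eps n/4$.
If $t>2n$, then the index $i$ of the statement has $Z_i\geq\eps i/4\geq\eps n/4$.
In both cases the supermartingale reaches $e^{\theta_N\eps n/4}$.
By the maximal inequality, this has probability at most
\[
    e^{\theta_N(y_0-\eps n/4)}\leq e^{-\theta_N\eps n/8}=e^{-\eps g(4n)/192}\leq e^{-\eps g(n)/192}. \qedhere
\]
\end{proof}

\subparagraph*{Proof of universality}
Fix a set of start vertices and a strategy of Eve from each of them.
Let $T$ be the forest of finite paths from these vertices in which each move of Eve has positive probability.
We call these paths \emph{nodes}.
A node $z$ belongs to the owner of its last vertex, has length $|z|$ and total weight $S(z)$.
We write $T[z]$ for the subtree rooted at $z$.
At nodes of Eve and of Nature, the children come with positive probabilities summing to $1$.

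Let $Q\subseteq T$ be closed under descendants and let $z_0\notin Q$.
A \emph{morphism from $T[z_0]$ to $U$ outside $Q$} is a map $y:T[z_0]\to V(U)$, equal to $-\infty$ exactly on the nodes of $Q$, such that every $z\in T[z_0]\setminus Q$ satisfies $y(z)\to(w,y(z'))$
\begin{itemize}
\item for the random child $z'$, if $z$ belongs to Nature;
\item for every child $z'$, if $z$ belongs to Adam;
\item for some child $z'$, if $z$ belongs to Eve.
\end{itemize}
Here $w$ is the weight of the edge from $z$ to $z'$.

Write $f=f_g$.
We charge nodes whose average is too high: let $c(z)=e^{f(|z|)}$ if $z\notin Q$, $|z|\geq1$ and $S(z)\geq-\eps|z|$, and let $c(z)=0$ otherwise.
With $\preceq$ the prefix order, put
\[
    R(z)=1+\sum_{z'\preceq z}c(z')+\sup_\tau\sum_{z'\succ z}\Prob_z^\tau(z')\,c(z')\ \in[1,\infty].
\]
Here $\tau$ ranges over pure strategies of Adam, and $\Prob^\tau_z(z')$ is the probability of reaching $z'$ when play continues from $z$.

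\begin{lemma}\label{lem:morphism}
If $z_0\notin Q$ and $R(z_0)<\infty$, then there is a morphism from $T[z_0]$ to $U$ outside $Q$.
\end{lemma}

\begin{proof}
Adam's choices below different children are independent.
Hence $R(z)$ is the supremum of $R$ over the children if $z$ belongs to Adam, and its average otherwise.
In particular $R$ is finite on $T[z_0]$, and every node of Eve has a child at which $R$ is no larger.
So in each of the three cases above, it suffices to treat a child $z'$, random or not, such that
\[
    \Exp[R(z')]\leq R(z). \tag{1}
\]

The function $f$ is an increasing bijection from $[1,\infty)$ to $[0,\infty)$.
For $z\in T[z_0]$ let
\[
    \ell(z)=f^{-1}(\log R(z)) \qquad\text{and}\qquad Y(z)=3\ell(z)-S(z)-\eps|z| .
\]
One may think of $\ell(z)$ as a pessimistic estimate of the last time at which the average is too high.

\begin{claim}\label{cl:lower}
If $z\in T[z_0]\setminus Q$, then $Y(z)\geq\ell(z)\geq1$.
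\end{claim}

\begin{claimproof}
This is clear if $S(z)+\eps|z|\leq0$.
Otherwise $R(z)\geq c(z)=e^{f(|z|)}$, so $\ell(z)\geq|z|$, and $S(z)+\eps|z|\leq2|z|\leq2\ell(z)$.
\end{claimproof}

\begin{claim}\label{cl:concave}
If $(1)$ holds and $N\geq\ell(z)$, then $\Exp\big[e^{3\theta_N(\min(\ell(z'),N)-\ell(z))}\big]\leq1$.
\end{claim}

\begin{claimproof}
Let $\lambda=3\theta_N=g(N)/(2N)$.
For $r\geq1$ write $x=f^{-1}(\log r)$ and $H(r)=e^{\lambda\min(x,N)}$.
As long as $x<N$,
\[
    H'(r)=\frac{\lambda}{g(x)}\,e^{\lambda x+\log x-f(x)} .
\]
The factor $\lambda/g(x)$ is non-increasing.
So is the exponent, since its derivative in $x$ is
\[
    \lambda-\frac{g(x)-1}{x}\leq\frac{g(N)}{2N}-\frac{g(x)}{2x}\leq0 .
\]
For $x\geq N$, the function $H$ is constant.
Thus $H$ is concave and non-decreasing.
By Jensen's inequality and $(1)$, we get $\Exp[H(R(z'))]\leq H(R(z))=e^{\lambda\ell(z)}$.
\end{claimproof}

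For $z\notin Q$, let $y(z)$ be $Y(z)$ rounded up to a multiple of $\eps/2$, and let $y=-\infty$ on $Q$.

\begin{claim}
If $z\in T[z_0]\setminus Q$ and $(1)$ holds, then $y(z)\to(w,y(z'))$.
\end{claim}

\begin{claimproof}
Let $N\geq y(z)+1$, so that $N\geq Y(z)+1\geq\ell(z)$.
We first check that, for every outcome of $z'$,
\[
    w+\eps+\min(Y(z'),N)\leq Y(z)+3\big(\min(\ell(z'),N)-\ell(z)\big). \tag{2}
\]
If $\ell(z')\leq N$, this follows from the identity $w+\eps+Y(z')=Y(z)+3(\ell(z')-\ell(z))$.
Otherwise, by Claim~\ref{cl:lower}, the right-hand side is at least $3N-2Y(z)\geq N+2$, which bounds the left-hand side.
Since $y(z')\leq Y(z')+\eps/2$ and $Y(z)\leq y(z)$, inequality $(2)$ gives
\[
    w+\eps/2+\min(y(z'),N)\leq y(z)+3\big(\min(\ell(z'),N)-\ell(z)\big).
\]
Multiply by $\theta_N$, exponentiate, take expectations and apply Claim~\ref{cl:concave}.
\end{claimproof}

Therefore $y$ is a morphism.
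\end{proof}

Under the hypothesis of Theorem~\ref{thm:as}, $R$ may be infinite at the roots, because the bounds depend on Adam's strategy.
The next lemma, a stochastic counterpart of~\cite[Claim 3]{Ohl23b}, finds a node where they become uniform.
For an integer $m\geq1$ let
\[
    \eps_m=1/m \qquad\text{and}\qquad g_m(x)=400\,m\log\log(x+15).
\]
The function $g_m$ is increasing, positive and concave on $[0,\infty)$.
So it is a rate, and it is at least $2$.
Let $f_m$, $c_m$ and $R_m$ be the functions $f$, $c$ and $R$ for these parameters.

\begin{lemma}\label{lem:somewhere}
Suppose that the strategies defining $T$ have the property of Theorem~\ref{thm:as}, and let $Q\neq T$ be closed under descendants.
Then $R_m(z)<\infty$ for some $z\notin Q$ and some $m$.
\end{lemma}

\begin{proof}
We have $f_m(n)\leq g_m(n)\log n$.
Hence the hypothesis implies that for every root and every pure strategy of Adam, there is $m$ with
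\[
    \sum_{n\geq1}e^{f_m(n)}\,\Prob(S_n\geq-n/m)<\infty. \tag{3}
\]
Suppose that the lemma fails.
We build a strategy of Adam for which $(3)$ fails for all $m$.
Let $m_1,m_2,\dots$ list each positive integer infinitely often.

Before stage $k$, finitely many moves of Adam have been fixed, and we hold a node $z\notin Q$.
All his moves along $z$ have been fixed so as to follow $z$, and no move has been fixed in $T[z]$.
In particular, the probability $p>0$ of reaching $z$ is already determined.
Initially $z$ is a root outside $Q$.

Since $R_{m_k}(z)=\infty$, there are a pure strategy $\tau$ and a finite set $Z$ of strict descendants of $z$ such that
\[
    p\sum_{z'\in Z}\Prob^\tau_z(z')\,c_{m_k}(z')>k .
\]
We may assume that all terms are positive, so $Z$ avoids $Q$.
Fix Adam's moves according to $\tau$ at the nodes of $T[z]$ that are strict prefixes of elements of $Z$.
Then replace $z$ by a longest element of $Z$, which restores the invariant.

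Take any pure strategy agreeing with all the fixed moves.
For each $k$, the sum $(3)$ with $m=m_k$ exceeds $k$.
So this sum is infinite for every $m$, a contradiction.
\end{proof}

\subparagraph*{Positional strategies}
It remains to fold $T$ back onto the game.
As in~\cite{Ohl23a}, we exhaust $T$ by transfinite induction and keep a least occurrence of each vertex.

\begin{proof}[Proof of Theorem~\ref{thm:as}]
Build $T$ from suitable strategies for all vertices of $V_0$.
Let $Q_0=\emptyset$.
While $Q_\alpha\neq T$, Lemmas~\ref{lem:somewhere} and~\ref{lem:morphism} provide a node $z_\alpha\notin Q_\alpha$, an integer $m=m(\alpha)$, and a morphism $y_\alpha$ from $T[z_\alpha]$ to $U(\eps_m,g_m)$ outside $Q_\alpha$.
Put $Q_{\alpha+1}=Q_\alpha\cup T[z_\alpha]$, and take unions at limit ordinals.
This eventually exhausts $T$.
Give each $z\in Q_{\alpha+1}\setminus Q_\alpha$ the label $(\alpha,y_\alpha(z))$, and call $\alpha$ its \emph{rank}.
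The rank of a child is at most that of its parent.

Labels are well-ordered lexicographically.
For each vertex $v$ in which some node ends, choose such a node $z(v)$ with least label, and give this label to $v$.
If $v$ belongs to Eve, let $\sigma(v)$ be the edge to a child of $z(v)$ provided by the morphism.
Define $\sigma$ arbitrarily on unlabelled vertices.
This is a positional strategy.

Fix a start vertex in $V_0$ and a strategy of Adam.
Every edge taken from a labelled vertex $v$ corresponds to a child $z'$ of $z(v)$, and its target has a label at most that of $z'$.
So the play stays in labelled vertices, and its rank never increases and is eventually constant.

Consider a finite path of positive probability, ending in a vertex $v_0$ of rank $\alpha$.
Let $v_0v_1\dots$ be its random continuation and $m=m(\alpha)$.
Let $y_i$ be the second component of the label of $v_i$ if $v_i$ has rank $\alpha$, and $-\infty$ otherwise.
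If $y_i\geq0$ and $z'$ is the child of $z(v_i)$ corresponding to the next edge, then $y_{i+1}\leq y_\alpha(z')$.
By monotonicity, and closure under mixing at Adam's vertices, Lemma~\ref{lem:sound} applies in $U(\eps_m,g_m)$.
For $n=2^j$ its bound is
\[
    e^{-g_m(2^j)/(192m)}\leq\big(\log(2^j+15)\big)^{-2},
\]
which is summable in $j$.
By the Borel--Cantelli lemma, almost every continuation that keeps rank $\alpha$ has $\mpay\leq-1/(4m)$.
There are countably many finite paths of positive probability, so $\mpay<0$ almost surely.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:speed}]
Build $T$ from a strategy of speed $f_g$ from $v$, with constant $\eps\leq1$.
The function $\tilde g=\max(2,\eps g/2)$ is a rate.
Since $g$ tends to infinity, we have $f_{\tilde g}=\eps f_g/2+O(1)$ and $f_g(n)/\log n\to\infty$.
Therefore $\sum_ne^{f_{\tilde g}(n)-\eps f_g(n)}$ converges.
So for the parameters $(\eps,\tilde g)$ and $Q=\emptyset$, the function $R$ is finite at the root.

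Lemma~\ref{lem:morphism} gives a morphism on all of $T$ that never takes the value $-\infty$.
Define $\sigma$ as in the previous proof, with a single rank.
By Lemma~\ref{lem:sound}, there is $n_0$ such that for all $n\geq n_0$ and all strategies of Adam,
\[
    \Prob(S_n\geq-\eps n/4)\leq e^{-\eps\tilde g(n)/192}\leq e^{-\eps^2g(n)/384}.
\]
Thus $\sigma$ has speed $g$.
\end{proof}

\subparagraph*{Proof of optimality}
The games for Theorem~\ref{thm:lower} rely on the following idea.
At each scale, Nature tosses coins, and Eve must buy insurance if there were too many heads.
She is punished if she buys insurance too often.
With finite memory she can rarely be certain that there were few heads, so she must either over-insure or take a risk at many scales.

We first make the last point precise.
The limits of finite memory in testing coins are a classical theme~\cite{HC70}; we prove the form that we need.
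A \emph{$k$-state reader of length $d$} reads $d$ coin outcomes from a fixed initial state, and updates its state deterministically by a rule that may depend on the position.
A final state is \emph{ambiguous} if some word with at least $7d/8$ heads leads to it.

\begin{lemma}\label{lem:reader}
For each $k$ there is a function $\eta_k(d)$, tending to $0$ as $d\to\infty$, such that every $k$-state reader of length $d$, run on fair coins, ends in an ambiguous state with probability at least $1-\eta_k(d)$.
\end{lemma}

\begin{proof}
For a state $s$ reachable at time $t$, let $\mu_t(s)$ be the least number of tails in a word of length $t$ leading to $s$.
Let $s_t$ be the random state at time $t$.
By Markov's inequality, it suffices to prove $\Exp[\mu_d(s_d)]=o(d)$, uniformly over the readers.
Note that $\mu_t(s_t)$ increases by at most $1$ per step, and does not increase on heads.

Fix an integer $p\geq1$, and let $G_1=1$, $b_r=pG_r$ and $G_{r+1}=b_r2^{b_r}$.
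Call a time $t\in\{1,\dots,d\}$ \emph{$r$-bad} if two values of $\mu_t$ differ by an amount in $(G_r,G_{r+1}]$.
Each time is $r$-bad for at most $k^2$ values of $r$.
So for some $r\leq pk^2$, at most $d/p$ times are $r$-bad.
Fix this $r$ and let $b=b_r$.
Some residue class modulo $b$ contains at most $d/(pb)$ bad times.
Cut the word at the times in this class, into blocks of length $b$ and at most two shorter pieces.

Consider a block from $t$ to $t+b$, where $t+b$ is not bad, and condition on $s_t=s$.
Let $s^*$ be the state reached from $s$ by $b$ heads, so that $\mu_{t+b}(s^*)\leq\mu_t(s)$.
If every state reachable from $s$ at time $t+b$ has value at most $\mu_{t+b}(s^*)+G_r$, then the increase over the block is at most $G_r$.
Otherwise, as $t+b$ is not bad, one of them has value above $\mu_{t+b}(s^*)+G_{r+1}$.
This value is at most $\mu_t(s)+b$, so $\mu_{t+b}(s^*)<\mu_t(s)+b-G_{r+1}$.
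The expected increase over the block is then at most $b-2^{-b}G_{r+1}=0$.

Adding up the good blocks, the bad blocks and the short pieces gives
\[
    \Exp[\mu_d(s_d)]\leq\frac db\,G_r+\frac d{pb}\,b+2b=\frac{2d}p+2b .
\]
Here $b$ is bounded in terms of $p$ and $k$, and $p$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $d_1\leq d_2\leq\dots$ be an unbounded sequence of powers of $2$ with $1\leq d_j\leq16^j$, to be chosen later, and let $D_j=d_1+\dots+d_j$.
The game is played in rounds $j=1,2,\dots$ and has a counter, initially $0$.
With $L=16^j$, round $j$ has five phases.
\begin{enumerate}
\item There are $8L$ edges of weight $-1$.
\item Nature tosses $d_j$ coins in succession.
Each toss selects one of two paths of $8L/d_j$ edges, which then merge.
Their edges have weight $1$ for heads and $0$ for tails.
\item Eve chooses whether to \emph{insure}.
If she does, there are $3L$ edges of weight $-1$ and the counter increases by $d_j$.
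Otherwise there are $3L$ edges of weight $0$.
\item There are $2L$ edges of weight $1$, followed by $10L$ further edges.
These have weight $1$ if the counter exceeds $D_j/2$, an event we call $A_j$, and weight $0$ otherwise.
\item There are $12L$ edges whose weights are the opposites of those in phase 4.
\end{enumerate}
A vertex records the step number, the counter and, strictly inside a path selected in phase 2 or 3, which path it is on.
In particular it does not record earlier coins.
This game is elementary.
Each time $n$ in round $j\geq2$ satisfies $16^j\leq n\leq46\cdot16^j$.

\begin{claim}\label{cl:memory}
Eve has a strategy such that $\Prob(S_n\geq-n/250)\leq e^{-D_j/100}$ for all large $j$ and all times $n$ in round $j$.
\end{claim}

\begin{claimproof}
She insures in round $j$ exactly when more than $5d_j/8$ of its coins show heads.
Then phases 1 to 3 have total weight at most $-3L$, and hence so does the whole round.
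Unless $A_j$ occurs, every initial part of round $j$ has weight at most $0$.
In that case, for $j\geq2$, we have $S_n\leq-3L/16<-n/250$ throughout the round.

The rounds are insured independently, and by Hoeffding's inequality round $i$ is insured with probability at most $e^{-d_i/32}$.
A union bound over the sets of insured rounds gives $\Prob(A_j)\leq2^je^{-D_j/64}$.
The claim follows since $j=o(D_j)$.
\end{claimproof}

Now fix a finite-memory strategy with $k$ states.
Let $I_j$ be the indicator that Eve does not insure in round $j$.
Let $B_j$ be the event that $I_j=1$ and at least $7d_j/8$ coins of round $j$ show heads.
Let $n_j$ be the time at which phase 4 of round $j$ ends.
On $A_j$, and also on $B_j$, phases 1 to 4 have total weight at least $L$.
The earlier rounds have total weight at least $-11L/15$.
Therefore
\[
    A_j\cup B_j\subseteq\{S_{n_j}>0\}. \tag{4}
\]
Moreover, by definition of the counter,
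\[
    \sum_{i\leq j}d_iI_i\geq D_j/2 \quad\text{unless $A_j$ occurs.} \tag{5}
\]
Let $\mathcal F_j$ describe the play and the memory states up to the start of round $j$, and let $u_j=\Exp[I_j\mid\mathcal F_j]$ and $\eta_j=\eta_k(d_j)$, so that $\eta_j\to0$.

\begin{claim}\label{cl:risk}
We have $\Prob(B_j\mid\mathcal F_j)\geq2^{-d_j}(u_j-\eta_j)$.
\end{claim}

\begin{claimproof}
Condition on $\mathcal F_j$, and draw in advance all the random choices that the strategy may make in round $j$.
This draw is independent of the coins.
Given the draw, the memory in phase 2 is a $k$-state reader of length $d_j$, and its final state determines $I_j$.
Let $q$ be the probability that the draw is such that Eve does not insure in some ambiguous state.
For these draws, $B_j$ has probability at least $2^{-d_j}$.
For the others, $I_j=1$ has probability at most $\eta_j$, by Lemma~\ref{lem:reader}.
Hence $\Prob(B_j\mid\mathcal F_j)\geq2^{-d_j}q$ and $u_j\leq q+\eta_j$.
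\end{claimproof}

\emph{First item.}
Let $d_j$ be the largest power of $2$ that is at most $\log_2(j+1)$.
Then $D_j=\Theta(j\log j)=\Theta(\log n\log\log n)$ for $n$ in round $j$, so Claim~\ref{cl:memory} gives the required strategy.

Consider the finite-memory strategy, and the event $\mpay<0$.
By $(4)$, only finitely many $A_j$ and $B_j$ occur on this event.
We have $d_i\geq d_j/2$ for $j/2\leq i\leq j$, so $D_j\geq jd_j/4$.
Thus $(5)$ gives $\sum_{i\leq j}I_i\geq j/8$ for all large $j$.
By the strong law for bounded martingale differences, $\sum_{i\leq j}(I_i-u_i)=o(j)$ almost surely.
So, almost surely on our event, $\sum_{i\leq j}(u_i-\eta_i)^+\geq j/9$ for all large $j$.
By Kronecker's lemma, $\sum_i(u_i-\eta_i)^+/(i+1)$ then diverges.
Since $2^{-d_i}\geq1/(i+1)$, Claim~\ref{cl:risk} gives $\sum_i\Prob(B_i\mid\mathcal F_i)=\infty$.
By L\'evy's extension of the Borel--Cantelli lemma, infinitely many $B_i$ occur almost surely on our event.
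Hence the event has probability $0$.

\emph{Second item.}
Let $d_j$ be the largest power of $2$ that is at most $g(16^j)/g(1)$.
A rate satisfies $g(x)\leq g(ax)\leq ag(x)$ for $a\geq1$.
Therefore $1\leq d_j\leq16^j$, and for $n$ in round $j\geq2$ we have
\[
    d_j=\Theta(g(n)) \qquad\text{and}\qquad D_j=\Theta(f_g(n)),
\]
the latter by cutting the integral at the powers of $16$.
By Claim~\ref{cl:memory}, Eve has a strategy of speed $f_g$.

Consider the finite-memory strategy.
We show that for every large $j$ there is $i\leq j$ with
\[
    D_i>D_j/8 \qquad\text{and}\qquad \Prob(S_{n_i}>0)\geq2^{-d_i}/16. \tag{6}
\]
If $\Prob(A_j)\geq1/2$, take $i=j$ and use $(4)$.
Otherwise $(5)$ gives $\sum_{i\leq j}d_i\Exp[I_i]\geq D_j/4$.
The indices with $D_i\leq D_j/8$ contribute at most $D_j/8$ to this sum.
So some $i\leq j$ has $D_i>D_j/8$ and $\Exp[I_i]\geq1/8$.
For large $j$ this $i$ is large, so $\eta_i\leq1/16$, and $(6)$ follows from Claim~\ref{cl:risk} and $(4)$.

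The index $i$ in $(6)$ tends to infinity with $j$.
Thus $\Prob(S_n>0)\geq e^{-O(g(n))}$ for infinitely many $n$, which excludes every speed $h$ with $h/g\to\infty$.
If $f_g\neq O(g)$, then $d_j=o(D_j)$ along a subsequence.
For the corresponding indices $i$ we have $d_i\leq d_j=o(D_i)$, so $\Prob(S_{n_i}>0)\geq e^{-o(f_g(n_i))}$.
This excludes speed $f_g$.
\end{proof}

\begin{remark}\label{rem:unbounded}
The theorem of~\cite{Ohl23b} allows unbounded integer weights, but Theorems~\ref{thm:as} and~\ref{thm:speed} become false with them.
In the game of the first item, contract each path of phase 2, and each of the other phases, into one edge carrying its total weight.
Round $j$ now takes $d_j+4$ steps, so $n=O(D_j)$ in this round, and the strategy of Claim~\ref{cl:memory} has speed $n$.
The argument against finite memory is unchanged: every such strategy has $S_n>0$ infinitely often, almost surely.
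\end{remark}

\end{document}
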